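\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Or}{\mathcal{O}}
\newcommand{\mI}{\mathcal{I}}
\newcommand{\mJ}{\mathcal{J}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\TT}{\mathrm{T}}
\newcommand{\veps}{\varepsilon}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\NL}{\mathsf{NL}}
\newcommand{\IL}{\mathsf{IL}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\wt}[1]{\widetilde{#1}}
\newcommand{\mv}{\textsf{matvec}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{range}

\begin{document}

\begin{frontmatter}

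\title{Error accumulation and the optimal cost of constructing a
hierarchical matrix in the $2$-norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how many matrix-vector multiplications are needed to
approximate an arbitrary $n\times n$ matrix by a hierarchical matrix of
rank $k$, so that the largest $2$-norm error of a block is within a
constant factor of the best possible. For $k\le n^{1/100}$ the answer is
$\Theta(k\log^3 n)$. The upper bound is attained by a peeling algorithm
whose block errors do not grow from level to level. The lower bound
holds for all adaptive randomized algorithms. It also shows that any
method restricted to the $\Or(k\log n)$ multiplications of classical
peeling loses a factor of order at least $\sqrt{\log n}$ in the worst
case.
\end{abstract}

\end{frontmatter}

\section{Introduction}

This paper concerns the following problem. A real $n\times n$ matrix $G$
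is available only through products $Gx$ and $G^{\TT}x$, called \mv{}s,
where each test vector $x$ may depend on the earlier answers. The matrix
is divided into blocks $G(\mI,\mJ)$ by the standard hierarchical
partition $\mP$ of a $d$-dimensional grid (Section~\ref{sec:setup}). We
want to approximate it by an $\mc{H}$-matrix of rank $k$
\cite{Hackbusch}, that is, by a matrix all of whose blocks have rank at
most $k$. The smallest $2$-norm tolerance that can be met on all blocks
at once is
\[
  \tau_k(G)=\max_{(\mI,\mJ)\in\mP}\sigma_{k+1}\bigl(G(\mI,\mJ)\bigr),
\]
where $\sigma_j$ is the $j$-th largest singular value. We call $\wh G$
\emph{$\alpha$-accurate} if
\begin{equation}\label{eq:goal}
  \norm{G(\mI,\mJ)-\wh G(\mI,\mJ)}\le\alpha\,\tau_k(G)
  \qquad\text{for all }(\mI,\mJ)\in\mP .
\end{equation}
The question is how many \mv{}s are needed to find such a $\wh G$.
Throughout, $\norm{\cdot}$ is the $2$-norm, $\norm{\cdot}_F$ is the
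Frobenius norm, and implied constants depend only on $d$.

\subsection{Motivation and main results}

The peeling algorithm of Lin, Lu and Ying \cite{LLY} recovers an exact
$\mc{H}$-matrix from $\Or(k\log n)$ \mv{}s. It works from the coarsest
level down, and subtracts the levels already found before sampling the
next one. If the blocks are only approximately of low rank, the
subtraction leaves a remainder that contaminates all later samples. The
authors define $\mc{H}$-matrices by a $2$-norm tolerance on each block,
and they leave open whether these remainders accumulate
\cite[Section~2.4]{LLY}. Later guarantees either assume that $G$ is an
elliptic solution operator or are stated in the Frobenius norm
(Section~\ref{sec:related}).

We settle the worst-case question in the $2$-norm. Accumulation can be
prevented for every matrix, and we find the cost of preventing it up to
a constant factor.

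\begin{theorem}\label{thm:upper}
For every $G$ and $k\ge1$, the algorithm of Section~\ref{sec:algorithm}
returns a $4$-accurate $\mc{H}$-matrix $\wh G$ of rank $k$ with
probability at least $1-1/n$. It uses $\Or(k\log^3n)$ \mv{}s and
$\Or(nk^2\log^4n)$ further operations, and it does not need to know
$\tau_k(G)$. With the same probability,
\begin{equation}\label{eq:global}
  \norm{G-\wh G}\le\Or(\log n)\,\min_{H}\norm{G-H},
\end{equation}
where $H$ ranges over the $\mc{H}$-matrices of rank $k$.
\end{theorem}

\begin{theorem}\label{thm:lower}
There are $c_0>0$ and $n_0$, depending only on $d$, with the following
property. Let $n\ge n_0$, $1\le k\le n^{1/100}$ and
$1\le\alpha\le\sqrt{\log n}$. Suppose that a randomized algorithm uses
at most $q$ \mv{}s and, for every $G$, returns an $\alpha$-accurate
matrix with probability at least $1/2$. Then
\[
  q\ge c_0\,\alpha^{-4}\,k\log^3n .
\]
No restriction is placed on the running time or on the ranks of the
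output.
\end{theorem}

For each fixed $\alpha\ge4$ the complexity of \eqref{eq:goal} is
therefore $\Theta(k\log^3n)$. With $\Or(k\log n)$ \mv{}s, no algorithm
can guarantee $\alpha=o(\sqrt{\log n})$.

\subsection{Gaussian test matrices}

A Gaussian matrix will always have independent standard normal entries.
We use three standard facts about a Gaussian $\Gamma\in\RR^{a\times b}$;
see \cite[Theorem~II.13]{DS} and \cite[Propositions~10.1 and 10.2]{HMT}.
\begin{itemize}
\item[(G1)] If $a\le b$, all $a$ singular values of $\Gamma$ are within
$\sqrt a+x$ of $\sqrt b$, except with probability at most $2e^{-x^2/2}$.
\item[(G2)] For fixed $A$ and $B$,
$\EE\norm{A\Gamma B}\le\norm A\norm B_F+\norm A_F\norm B$.
\item[(G3)] If $2\le a\le b-2$, the pseudoinverse satisfies
$\EE\norm{\Gamma^\dagger}\le e\sqrt b/(b-a)$ and
$\EE\norm{\Gamma^\dagger}_F^2=a/(b-a-1)$.
\end{itemize}

\subsection{The three logarithms}

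The ideas can be seen in one dimension, with all off-diagonal sibling
blocks treated as low-rank. Split the indices into quarters
$\mI_1,\dots,\mI_4$. Suppose that the two largest blocks have been
approximated and subtracted, leaving an error $E$. Peeling samples
$G(\mI_1,\mI_2)$ and $G(\mI_3,\mI_4)$ together, using a vector
$(0,x_2,0,x_4)$. On $\mI_1$ it reads
\[
  G(\mI_1,\mI_2)\,x_2+E(\mI_1,\mI_4)\,x_4 .
\]
We call the second term interference.

One logarithm counts the levels. A second counts the steps of subspace
iteration, which is needed for a $2$-norm guarantee when the discarded
singular values do not decay. The third comes from accumulation. On
level $l$ the interference has contributions from about $l$ coarser
levels, so its variance can be of order $l\,\tau_k(G)^2$. Each step must
therefore be averaged over about $l$ trials.

Averaging is not sufficient by itself. On a fine level polynomially many
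blocks are sampled together, and all of their interference may land on
one block. We give each block its own amplitude and raise it when the
block receives much interference. The sum of the squared amplitudes
grows at a fixed rate, which limits how often any one block can be
disturbed.

For the lower bound we plant low-rank blocks in Gaussian noise that has
the same strength on every level. We show that the overlaps between the
test vectors and a planted block obey an approximate triangular linear
recursion, whatever the algorithm does. The growth of its solutions is
controlled by a Schatten $4$-norm. A martingale inequality shows that,
for a typical block, the fourth power of this norm is only
$\Or(q/\log^2n)$ when $\alpha$ is fixed. Recovering the block requires
it to be of order $k\log n$.

\subsection{Related works}\label{sec:related}

Peeling was introduced in \cite{LLY} and developed further in
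\cite{Martinsson,LM}. Boull\'e, Halikias and Townsend \cite{BHT}
describe its stability as an open question. For elliptic Green's
functions they control the errors by requiring higher accuracy on coarse
levels. Sch\"afer and Owhadi \cite{SO} obtain rigorous bounds for
elliptic solvers from sparse Cholesky factors. Both arguments use decay
properties of the differential equation.

The closest earlier work is by Chen, Duman Keles, Halikias, Musco, Musco
and Persson \cite{Chen}. For hierarchically off-diagonal low-rank
(HODLR) matrices, their version of peeling comes within a factor
$1+\veps$ of the best Frobenius error with $\Or(k\log^4n/\veps^3)$
\mv{}s. They also prove a lower bound of $\Omega(k\log n+k/\veps)$. The
idea of suppressing interference by enlarging the sketches appears in
their work. For nested bases, quasi-optimal Frobenius bounds with
$\Or(k\log n)$ \mv{}s are due to Amsel et al.\ \cite{Amsel} and, under
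strong admissibility, to Yesypenko \cite{Yesypenko}. Bhatt, Alexanderian
and Chen \cite{BAC} choose the ranks in peeling adaptively to control
the global Frobenius error. When the discarded singular values do not
decay, a Frobenius bound gives \eqref{eq:goal} or \eqref{eq:global} only
with a factor polynomial in $n$. We know of no earlier $2$-norm
guarantee for arbitrary $G$ in which both the factor and the number of
\mv{}s per unit of rank are polylogarithmic.

For a single block, subspace iteration gives $2$-norm accuracy with
$\Or(k\log n)$ \mv{}s \cite{HMT}. Its behavior under noise was studied
by Hardt and Price \cite{HP}. Our choice of amplitudes is modeled on
power control in wireless networks \cite{FM} and is analyzed like a
multiplicative weights method. Simchowitz, El Alaoui and Recht
\cite{SER} proved that order $k\log n$ \mv{}s are needed to find $k$
planted directions in one Wigner matrix. From them we take the planted
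model, the truncation of likelihood ratios, and the use of a determinant
to obtain the factor $k$. Our noise is a nonsymmetric version of the
ultrametric ensemble \cite{FOR}, and Lemma~\ref{lem:carleman} is a
variant of Carleman's resolvent inequality \cite{Carleman}.

\section{Algorithm}\label{sec:algorithm}

We first describe the partition. We then reduce Theorem~\ref{thm:upper}
to the recovery of one group of blocks, and finally solve that problem.
We work in exact arithmetic and count dense QR and singular value
decompositions at their usual cost.

\subsection{Geometric setup and notations}\label{sec:setup}

We use the geometry of \cite{LLY}, in any dimension $d\ge1$. The indices
form a periodic grid of $n=N^d$ points, with $N=2^L\ge16$. Level $l$
consists of $2^{dl}$ dyadic boxes. The list $\NL(\mI)$ contains $\mI$
and the adjacent boxes on its level. On level $3$, the list $\IL(\mI)$
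contains all boxes outside $\NL(\mI)$. On a finer level it contains the
boxes outside $\NL(\mI)$ whose parents are in the neighbor list of the
parent of $\mI$.

The partition $\mP$ consists of the pairs $(\mI,\mJ)$ with
$\mJ\in\IL(\mI)$ on levels $3,\dots,L$, together with the pairs with
$\mJ\in\NL(\mI)$ on level $L$. These blocks tile the matrix. Continuing
down to single points only simplifies the notation, since the rank
condition is void for blocks with at most $k$ rows. On each level there
are at most $8^d$ blocks in any block row or block column.

As in \cite{LLY}, color each box by its coordinates modulo $8$. A
\emph{group} is the set of all blocks $(\mI_i,\mJ_i)$ on one level with
given colors of $\mI_i$ and $\mJ_i$. There are at most $64^d$ groups on
a level. On level $3$ a group is a single block. On finer levels, the
children of the neighbors of a parent span only six positions in each
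direction, so they have distinct colors. It follows that the $\mI_i$ in
a group are distinct, the $\mJ_i$ are distinct, and
\begin{equation}\label{eq:group}
  \mI_i\times\mJ_h\text{ lies in a block of a coarser level whenever }
  i\ne h .
\end{equation}

\subsection{Peeling algorithm: outline and preparation}

Let $M=(M_{ih})$ be a square block matrix with $m\times m$ blocks. Its
symmetric dilation $\wt M$ has the $2m\times2m$ blocks
\[
  \wt M_{ih}=\begin{pmatrix}0&M_{ih}\\ M_{hi}^{\TT}&0\end{pmatrix}.
\]
Algorithm~\ref{alg:group} approximates all the diagonal blocks $M_{ii}$
together. It uses at most $3sT$ products with $M$ and $M^{\TT}$. We
write $[K]_k$ for the truncated singular value decomposition of rank
$k$.

\begin{algorithm}[ht]
\begin{small}
\begin{algorithmic}[1]
\IF{$m\le rT$}
\STATE Set $U_i=U_i'=I$ for all $i$;
\ELSE
\STATE For all $i$, set $w_i=1$ and let $X_i$ be an orthonormal basis
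for the range of a Gaussian $2m\times r$ matrix;
\FOR{$j=0$ to $T-1$}
\STATE Draw Gaussian $\Omega_i\in\RR^{r\times s}$. Apply $\wt M$ to the
block vector $(\sqrt{w_i}\,X_i\Omega_i)_i$ and call the result
$(Y_i)_i$;
\STATE Replace $X_i$ by $r$ orthonormal columns whose span contains
$\ran(Y_i\Omega_i^{\TT})$;
\STATE Set $v_i=\norm{Y_i-Y_i\Omega_i^\dagger\Omega_i}_F^2/(s-r)$;
\STATE Unless all $v_h$ vanish, replace all $w_i$ simultaneously by
$w_i+\frac1{25}\,v_i\sum_hw_h\big/\sum_hv_h$;
\ENDFOR
\STATE Let $U_i$ and $U_i'$ be orthonormal bases for the spans of the
upper halves and of the lower halves of the $T$ matrices $X_i$ computed
in the loop;
\ENDIF
\STATE Draw Gaussian $\Omega_i$ with $sT$ columns. Apply $M$ to
$(U_i'\Omega_i)_i$ and call the result $(Y_i)_i$;
\STATE Set $K_i=U_i^{\TT}Y_i\Omega_i^\dagger$ and return
$\wh M_{ii}=U_i[K_i]_k(U_i')^{\TT}$.
\end{algorithmic}
\end{small}
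\caption{Approximate one group of blocks, with parameters $r$, $s$, $T$}
\label{alg:group}
\end{algorithm}

\begin{prop}\label{prop:group}
There are absolute integer constants $C_1,C_2$ with the following
property. Let $M$ have order at most $n$, and let $\tau,\beta>0$.
Suppose that $\sigma_{k+1}(M_{ii})\le\tau$ for all $i$, and that every
block row and block column of $M$ has norm at most $\beta$ once its
diagonal block is deleted. Take
\[
  r=C_1k,\qquad T=\lceil100\log n\rceil,\qquad
  s\ge C_2\,r\max\{\beta^2/\tau^2,\ \log n\}.
\]
Then, with probability at least $1-n^{-3}$,
$\norm{M_{ii}-\wh M_{ii}}\le4\tau$ for all $i$.
\end{prop}

The full algorithm visits the levels $l=3,\dots,L$ in order. Let
$\wh G^{(<l)}$ consist of the blocks constructed on coarser levels, with
zeros elsewhere. For each group on level $l$, we run
Algorithm~\ref{alg:group} on
\[
  M_{ih}=(G-\wh G^{(<l)})(\mI_i,\mJ_h),\qquad
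  s=\lceil C_2r\max\{16\cdot8^dL,\ \log n\}\rceil,
\]
and set $\wh G(\mI_i,\mJ_i)=\wh M_{ii}$. A product with $M$ or
$M^{\TT}$ costs one \mv{}.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix any positive $\tau\ge\tau_k(G)$. Suppose that all blocks on levels
coarser than $l$ have error at most $4\tau$. We have
$M_{ii}=G(\mI_i,\mJ_i)$. By \eqref{eq:group}, the rest of block row $i$
is formed by placing side by side submatrices of at most $8^dL$ earlier
block errors. Its squared norm is thus at most
$\beta^2=16\cdot8^dL\,\tau^2$. The same holds for block columns.
Proposition~\ref{prop:group} gives error at most $4\tau$ on level $l$,
which continues the induction. The total probability of failure is at
most $64^dLn^{-3}\le1/n$. The algorithm does not depend on $\tau$, so we
may let $\tau$ decrease to $\tau_k(G)$.

By the Schur test, the error on one level has norm at most
$4\cdot8^d\tau_k(G)$. Also $\tau_k(G)\le\norm{G-H}$ for every
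$\mc{H}$-matrix $H$ of rank $k$. Summing over the levels gives
\eqref{eq:global}.

Complexity analysis: There are $\Or(\log n)$ groups, and each uses
$\Or(sT)=\Or(k\log^2n)$ test vectors. Applying $\wh G^{(<l)}$ to one
vector takes $\Or(nk\log n)$ operations. Each basis has
$\Or(\min\{m,k\log n\})$ columns, so the dense algebra for one block
takes $\Or(mk^2\log^3n)$ operations. The cost of a group is therefore
$\Or(nk^2\log^3n)$.
\end{proof}

We prepare for Proposition~\ref{prop:group} by analyzing one noisy step
of subspace iteration. Let $D$ be symmetric of order at least $r$, with
$\sigma_{2k+1}(D)\le\tau$. Let $V$ contain orthonormal eigenvectors for
the $2k$ eigenvalues of largest modulus. Let $V_1$ contain those whose
eigenvalues exceed $6\tau/5$ in modulus, and write $DV_1=V_1\Sigma$. For
$X$ with $r$ orthonormal columns, define
\[
  a(X)=\min\{\norm{Y-V_1}:\ \ran Y\subset\ran X,\ V^{\TT}(Y-V_1)=0\},
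\]
with $a(X)=\infty$ if there is no such $Y$.

\begin{lemma}\label{lem:step}
Suppose that $V_1$ is not empty, $r\ge16k$, and $a=a(X)<\infty$. Let
$\Lambda\in\RR^{r\times r}$ have singular values in $[1/2,3/2]$, let $B$
be a fixed square matrix, and put $F=DX\Lambda+B\Gamma$ with $\Gamma$
Gaussian. There are a random matrix $S$ and a random number $\zeta\ge0$
such that
\[
  V^{\TT}(FS-V_1\Sigma)=0,\qquad
  \norm{FS-V_1\Sigma}\le\tau a+(1+a)\zeta,
\]
and $\EE\zeta\le C(\tau\sqrt{k/r}+\norm B_F)$ for an absolute constant
$C$.
\end{lemma}

\begin{proof}
Write a minimizer in the definition of $a$ as $Y=X\Lambda S_0$. Then
$S_0$ has at most $2k$ columns and $\norm{S_0}\le2(1+a)$. Choose an
orthogonal matrix $[Q_1\mid Q_2]$ such that $Q_1$ has $4k$ columns and
its range contains the columns of $B^{\TT}V$ and the leading $2k$ right
singular vectors of $B$. Then
\[
  V^{\TT}BQ_2=0,\qquad\norm{BQ_2}\le\norm B_F/\sqrt{2k}.
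\]
The matrices $\Gamma_1=Q_1^{\TT}\Gamma$ and $\Gamma_2=Q_2^{\TT}\Gamma$
are independent and Gaussian.

Choose $O$ with $r-4k$ orthonormal columns so that
$V^{\TT}X\Lambda O=0$ and $S_0^{\TT}O=0$, and put
\[
  S=S_0-O(\Gamma_1O)^\dagger\Gamma_1S_0 .
\]
Almost surely $\Gamma_1S=0$. Since $\Gamma_1O$ and $\Gamma_1S_0$ are
independent, (G2) and (G3) give
$\EE\norm{S-S_0}\le C\sqrt{k/r}\,(1+a)$. Now
\[
  FS-V_1\Sigma=D(Y-V_1)+DX\Lambda(S-S_0)+BQ_2\Gamma_2S .
\]
The columns of $Y-V_1$ and $X\Lambda(S-S_0)$ lie in the orthogonal
complement of $V$. This space is invariant under $D$, which has norm at
most $\tau$ on it. So all three terms are orthogonal to $V$, and the
first two have norms at most $\tau a$ and $\frac32\tau\norm{S-S_0}$. By
(G2) and $\norm S_F\le\sqrt{2k}\norm S$, the expected norm of the third,
given $\Gamma_1$, is at most $2\norm B_F\norm S$. Take $(1+a)\zeta$ to
be the sum of the norms of the last two terms.
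\end{proof}

\subsection{Peeling algorithm: details}

We now prove Proposition~\ref{prop:group}. The first three parts below
treat the loop, so they assume $m>rT$.

\subsubsection{Interference}

Condition on everything before step $j$. We have
$Y_i=\sqrt{w_i}\,\wt M_{ii}X_i\Omega_i+N_i$, where $N_i$ is independent
of $\Omega_i$ and has independent centered normal columns with
covariance
\[
  \Phi_i=\sum_{h\ne i}w_h\wt M_{ih}X_hX_h^{\TT}\wt M_{ih}^{\TT}.
\]
Each block column of $\wt M$, without its diagonal block, has norm at
most $\beta$. Hence
\begin{equation}\label{eq:total}
  \sum_i\tr\Phi_i\le r\beta^2\sum_hw_h .
\end{equation}
Put $\Lambda=(\Omega_i\Omega_i^{\TT}/s)^{1/2}$ and
$B=(\Phi_i/(w_is))^{1/2}$. The new $X_i$ spans a space containing the
range of
\begin{equation}\label{eq:F}
  (w_is)^{-1/2}\,Y_i\Omega_i^{\TT}(\Omega_i\Omega_i^{\TT})^{-1/2}
  =\wt M_{ii}X_i\Lambda+B\Gamma .
\end{equation}
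Here $\Gamma$ is Gaussian given $\Omega_i$. If $\Phi_i$ is singular, we
complete $\Gamma$ by independent variables.

If $\Phi_i\ne0$, then $v_i/\tr\Phi_i$ is a convex combination of
variables distributed as $\chi^2_{s-r}/(s-r)$. By convexity, it obeys
the same Chernoff bounds as one such variable. Since $s\ge C_2r\log n$,
these bounds and (G1) show that for large $C_2$ the following holds for
all blocks and steps, except with probability $n^{-4}$:
\begin{equation}\label{eq:good}
  \tfrac12\tr\Phi_i\le v_i\le2\tr\Phi_i,\qquad
  \tfrac12I\preceq\Lambda\preceq\tfrac32I .
\end{equation}

\subsubsection{Amplitudes}

Fix a block $i$, and let $\nu_j$ be the value of
$\tr\Phi_i/(r\beta^2w_i)$ in step $j$. By \eqref{eq:total} and
\eqref{eq:good}, this step multiplies $w_i$ by at least $1+\nu_j/100$.
It multiplies $\sum_hw_h$ by at most $1+1/25$. Initially $w_i=1$ and
$\sum_hw_h\le n$. Thus, under \eqref{eq:good},
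\begin{equation}\label{eq:product}
  \prod_{j<T}\Bigl(1+\frac{1+\nu_j}{100}\Bigr)
  \le e^{T/100}\prod_{j<T}\Bigl(1+\frac{\nu_j}{100}\Bigr)
  \le n\,e^{T/20}.
\end{equation}

\subsubsection{Subspaces}

Let $D=\wt M_{ii}$. We claim that, under \eqref{eq:good} and outside a
further event of probability $n^{-6}$, some $X_i$ computed in the loop
satisfies
\begin{equation}\label{eq:range}
  \norm{(I-X_iX_i^{\TT})D}\le7\tau/5 .
\end{equation}
This is clear if $V_1$ is empty. Otherwise let $a_j$ be the value of
$a(X_i)$ at the start of step $j$, and put $x_0=\max\{a_0,1\}$. If
$\Gamma_0$ is the initial Gaussian matrix, the choice
$Y=\Gamma_0(V^{\TT}\Gamma_0)^\dagger V^{\TT}V_1$ and (G3) give
$\EE a_0^2\le4mk/(r-2k-1)\le n$. In particular $\EE x_0\le n$.

Apply Lemma~\ref{lem:step} to \eqref{eq:F} in step $j$. Denote the
resulting $\zeta$ by $\zeta_j$, and put $\delta_j=\norm{FS-V_1\Sigma}$.
If the hypotheses on $\Lambda$ or $a_j$ fail, put $\zeta_j=0$. We have
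$\norm B_F^2=\nu_jr\beta^2/s\le\nu_j\tau^2/C_2$. For large $C_1$ and
$C_2$ it follows that
\[
  \EE\bigl[7\zeta_j/\tau\bigm|\text{steps before }j\bigr]
  \le(1+\nu_j)/100 .
\]
Since $\nu_j$ is determined before step $j$, successive conditioning and
Markov's inequality give, except with probability $n^{-6}$,
\begin{equation}\label{eq:markov}
  x_0\prod_{j<T}\frac{1+7\zeta_j/\tau}{1+(1+\nu_j)/100}\le n^7 .
\end{equation}

Assume \eqref{eq:good} and \eqref{eq:markov}. The matrix
$FS\Sigma^{-1}$ is admissible in the definition of $a_{j+1}$, so
\[
  a_{j+1}\le x_{j+1}:=\frac{5\delta_j}{6\tau}.
\]
In particular every $a_j$ is finite. Suppose that $\delta_j>\tau/5$ for
all $j<T$. Then $x_j\ge1/6$ and $1+a_j\le7x_j$ for all $j$, so the lemma
gives $x_{j+1}\le\frac56(1+7\zeta_j/\tau)x_j$. By \eqref{eq:product} and
\eqref{eq:markov},
\[
  \tfrac16\le x_T\le n^8\bigl(\tfrac56e^{1/20}\bigr)^T\le n^{-5},
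\]
which is false. Hence $\delta_j\le\tau/5$ in some step. The new $X_i$ of
that step satisfies $\norm{(I-X_iX_i^{\TT})V_1\Sigma}\le\tau/5$. Since
$\norm{D-V_1\Sigma V_1^{\TT}}\le6\tau/5$, this proves \eqref{eq:range}.

The algorithm need not identify the successful step, because $U_i$ and
$U_i'$ are built from all the steps. We conclude that
\begin{equation}\label{eq:bases}
  \norm{(I-U_iU_i^{\TT})M_{ii}}\le7\tau/5,\qquad
  \norm{M_{ii}(I-U_i'(U_i')^{\TT})}\le7\tau/5 .
\end{equation}
These inequalities are trivial when $m\le rT$.

\subsubsection{Computation of $\wh M_{ii}$}

The bases $U_i$ and $U_i'$ have at most $rT$ columns. In the last two
lines of the algorithm,
\[
  K_i=U_i^{\TT}M_{ii}U_i'+N_i'\Omega_i^\dagger,\qquad
  N_i'=U_i^{\TT}\sum_{h\ne i}M_{ih}U_h'\Omega_h .
\]
The matrix $N_i'$ is independent of $\Omega_i$, and its columns are
independent centered normal vectors with covariance at most $\beta^2I$.
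Thus
$\norm{N_i'\Omega_i^\dagger}\le\beta\norm\Gamma\norm{\Omega_i^\dagger}$
for a Gaussian $\Gamma$ with at most $rT$ rows and columns. By (G1),
except with probability $n^{-6}$, this is at most
\[
  \beta\cdot3\sqrt{rT}\cdot\frac2{\sqrt{sT}}\le\frac\tau{10}
\]
when $C_2$ is large. Then $\sigma_{k+1}(K_i)\le11\tau/10$, and
\eqref{eq:bases} gives
\[
  \norm{M_{ii}-\wh M_{ii}}
  \le\frac{14\tau}5+\frac\tau{10}+\frac{11\tau}{10}=4\tau .
\]
There are at most $n$ blocks, so the probability of failure is at most
$n^{-4}+2n^{-5}\le n^{-3}$. This proves
Proposition~\ref{prop:group}.\qed

\section{Lower bound}\label{sec:lower}

We turn to Theorem~\ref{thm:lower}. We may assume $q\le k\log^3n$. We
may also assume that the vectors multiplied by $G$ are linearly
independent, and likewise for $G^{\TT}$, since other products can be
skipped. Throughout this section $n$ is large in terms of $d$, and the
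terms $o(1)$ are uniform in $k$, $\alpha$ and the algorithm.

\subsection{The random matrix}

Set
\[
  \ell=\lfloor L/100\rfloor,\qquad\lambda=40\alpha,\qquad
  R=n^{1/40},\qquad\rho=n^{1/10}.
\]
The boxes on level $\ell$ will be called \emph{cells}. Each has
$p=2^{-d\ell}n\ge n^{0.99}$ points, and $q2^{d\ell}+k\le R$.

We take $G=W+\Theta$. The noise $W$ has independent centered normal
entries with variances
\[
  \omega(x,y)=\sum_{\mB\ni x,y}\frac1{\abs\mB},
\]
where $\mB$ runs over the boxes on levels $0,\dots,\ell$. The function
$\omega$ is positive, symmetric, and constant on each pair of cells. On
a block $(\mI,\mJ)\in\mP$ it is constant and at most
$2/\max\{\abs\mI,p\}$. By (G1), with probability $1-o(1)$,
\begin{equation}\label{eq:noise}
  \norm{W(\mI,\mJ)}\le5\qquad\text{for all }(\mI,\mJ)\in\mP .
\end{equation}

For each box $\mB$ on a level $l$ with
$\lfloor\ell/2\rfloor<l\le\ell-2$, fix two nonadjacent grandchildren
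$\mI$ and $\mJ$. Then $(\mI,\mJ)\in\mP$, and different boxes $\mB$ give
different blocks. Put $m=\abs\mI=4^{-d}\abs\mB$. Let
$Z\in\RR^{n\times k}$ vanish outside $\mI\cup\mJ$. On each cell
$c\subset\mI\cup\mJ$, let $Z(c)/\sqrt p$ be a uniformly random
$p\times k$ matrix with orthonormal columns. All these matrices are
independent of each other and of $W$. Define
\[
  \Theta(\mI,\mJ)=\frac\lambda m\,Z(\mI)Z(\mJ)^{\TT},
\]
and let $\Theta$ vanish outside these planted blocks. Each planted block
has rank $k$, with $k$ singular values equal to $\lambda$.

Under \eqref{eq:noise} we have $\tau_k(G)\le5$. An $\alpha$-accurate
output then satisfies, on every planted block,
\begin{equation}\label{eq:success}
  \norm{\wh G(\mI,\mJ)-\Theta(\mI,\mJ)}\le5\alpha+5\le\lambda/4 .
\end{equation}

\subsection{Test vectors shared among levels}

Let $X\in\RR^{n\times q'}$ have linearly independent columns. For a box
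$\mB$, define
\[
  K_\mB=\frac{X(\mB)^{\TT}X(\mB)}{\abs\mB},\qquad
  S_\mB=\sum_{\mB'\supseteq\mB}K_{\mB'},\qquad
  h_\mB(X)=\tr\bigl((S_\mB^{-1}K_\mB)^2\bigr).
\]
The sum includes the root, so $S_\mB$ is positive definite. The number
$h_\mB(X)$ measures how well the test vectors separate $\mB$ from the
noise of its ancestors. We put $h_\mB(X)=0$ if $q'=0$.

\begin{lemma}\label{lem:martingale}
Let $\mB_l$ be the box on level $l$ containing a uniformly random grid
point. For every $l_0\ge0$,
$\sum_{l>l_0}\EE\,h_{\mB_l}(X)\le q'/(l_0+1)$.
\end{lemma}

\begin{proof}
Write $K_l$ and $S_l$ for the matrices of $\mB_l$, and put
$b_l=\EE\tr(S_l^{-1}K_l)$, so that $b_0=q'$. The sequence $K_l$ is a
martingale. Hence the positive semidefinite matrix
$A=S_l^{-1/2}K_{l+1}S_l^{-1/2}$ satisfies $\EE\tr A=b_l$. The matrix
$S_{l+1}^{-1}K_{l+1}$ is similar to $\phi(A)$, where $\phi(x)=x/(1+x)$.
Jensen's inequality gives $b_{l+1}/q'\le\phi(b_l/q')$, and so
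$b_l\le q'/(l+1)$. Since $\phi(x)^2\le x-\phi(x)$ for $x\ge0$,
\[
  \EE\,h_{\mB_{l+1}}(X)=\EE\tr\bigl(\phi(A)^2\bigr)\le b_l-b_{l+1}.
\]
Now sum over $l\ge l_0$.
\end{proof}

Let $X$ and $X'$ collect the vectors that the algorithm multiplies by
$G$ and by $G^{\TT}$, and put $h_\mB=h_\mB(X)+h_\mB(X')$. The lemma
holds for every outcome of the algorithm, and at least $\ell/3$ levels
carry planted blocks. By averaging, there is a fixed box $\mB$ with a
planted block for which $\EE h_\mB\le6q/\ell^2$. Therefore
\begin{equation}\label{eq:budget}
  h_\mB\le60\,q/\ell^2\qquad\text{with probability at least }9/10 .
\end{equation}
From now on $\mI$, $\mJ$, $m$ and $Z$ refer to this box.

\subsection{The observations}

We replace the answers by a larger family of observations with
independent noise. Identify a matrix $A$ with the functional
$\langle A,G\rangle=\sum A_{xy}G_{xy}$, and use the inner product
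$\sum\omega(x,y)A_{xy}A'_{xy}$ on functionals. This is the covariance of
their values on $W$. Suppose that a unit functional is chosen from past
observations and is orthogonal to all functionals read so far. Then its
value on $W$ is standard normal and independent of $\Theta$ and the
past.

Let $\mc U_t$ be spanned by the restrictions to cells of the first $t$
test vectors, and let $\Pi_t$ be the Euclidean projector onto it. Let
$\mc C_t$ be the space of functionals of the form $\Pi_tA\Pi_t$. Since
$\Pi_t$ acts cell by cell and $\omega$ is constant on pairs of cells,
$A\mapsto\Pi_tA\Pi_t$ is the orthogonal projection onto $\mc C_t$. After
$t$ products we reveal the space $\mc R_t$ spanned by $\mc C_t$, the
functionals $ux^{\TT}$ with $x$ already multiplied by $G$, and the
functionals $xu^{\TT}$ with $x$ already multiplied by $G^{\TT}$. Here
$u\in\RR^n$ is arbitrary. These functionals determine all the answers.

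Suppose that product $t$ is $Gx$; the other case is symmetric. For a
cell $c$, obtain $y_c$ by orthonormalizing $x$ against the earlier
columns of $X$, in the inner product on $\RR^n$ with weights
$\omega(c,\cdot)$. Let $\mc N_t$ be spanned by the functionals
$uy_c^{\TT}$ with $u$ supported on $c$ and $\Pi_tu=0$. Then
\[
  \mc R_t=\mc N_t\oplus(\mc R_{t-1}+\mc C_t).
\]
This sum is orthogonal. Indeed, the choice of $y_c$ gives orthogonality
to the earlier products with $G$, and $\Pi_tu=0$ gives orthogonality to
$\mc C_t$ and to the products with $G^{\TT}$. Moreover, the projection
onto $\mc C_t$ maps $\mc R_{t-1}$ into itself. So the orthogonal
complement of $\mc R_{t-1}$ in $\mc R_{t-1}+\mc C_t$ lies in $\mc C_t$.

Reading $\mc N_t$ gives the part of $G(c,:)y_c$ orthogonal to $\mc U_t$,
for each $c$. We also supply the remaining part of $\Theta(c,:)y_c$,
with independent standard normal noise added. The answer to product $t$
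is thus determined by the past and by observations of two kinds:
\begin{enumerate}
\item for each cell $c$, the vector $\Theta(c,:)y_c+\xi\in\RR^p$, or its
counterpart for $\Theta^{\TT}$;
\item scalars $\langle A,\Theta\rangle+\xi$, with $A$ a unit functional
in $\mc C_t$.
\end{enumerate}
Each $\xi$ is standard normal and independent of $\Theta$ and the past.
The functionals of the second kind are mutually orthogonal, so there are
at most $R^2$ of them in total.

The block $\Theta(\mI,\mJ)$ affects an observation of the first kind
only for a product with $G$ and $c\subset\mI$, or a product with
$G^{\TT}$ and $c\subset\mJ$. We call these observations \emph{probes}.
Apart from the contributions of other blocks, a probe has the form
\begin{equation}\label{eq:probe}
  \frac\lambda{\sqrt p}\,Z(c)Z^{\TT}f+\xi ,
\end{equation}
where $f$ is the restriction of $(\sqrt p/m)y_c$ to $\mJ$, respectively
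to $\mI$, extended by zero. Since $\omega\ge1/(4^dm)$ on
$\mB\times\mB$, we have $\norm f\le2^d$.

For bookkeeping we add some probes, which the algorithm ignores.
Whenever $\mc U_t$ grows, we first extend its orthonormal basis. For
each new basis vector $u$ we make an observation \eqref{eq:probe} with
$f=u/(\lambda R)$, a fixed cell $c\subset\mI$, and fresh noise. At the
end we enlarge the space once more by the $k$ leading right singular
vectors of $\wh G(\mI,\mJ)$, extended by zero, and do the same. There
are at most $2R$ probes altogether.

Number the probes in order, with data $c_a$, $f_a$, $\xi_a$. Let
$e_a\in\RR^n$ be $\xi_a/\sqrt p$ placed on the cell $c_a$. Let $F$ and
$E$ have columns $f_a$ and $e_a$. Define a strictly lower triangular
matrix $H$ by
\[
  H_{ab}=\lambda f_a^{\TT}e_b\qquad(b<a).
\]
With probability $1-o(1)$,
\begin{equation}\label{eq:event}
  \norm E\le1+3\sqrt{R/p},\qquad
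  \norm{\lambda F^{\TT}E-H}_F\le1,\qquad\norm{\xi'}\le2R,
\end{equation}
where $\xi'$ collects the noise in the observations of the second kind.
The first bound follows from (G1), since $\sqrt p\,E$ is a direct sum of
column submatrices of a Gaussian matrix with $p$ rows and at most $2R$
columns. For the second, $\xi_b$ is drawn after $f_a$ is chosen when
$b\ge a$, so the expected squared norm is at most
$4^d\lambda^2(2R)^2/p=o(1)$. The third follows from (G1).

Write $\norm\cdot_4$ for the Schatten $4$-norm. For a cell
$c\subset\mI$, the sum of $y_cy_c^{\TT}$ over all products with $G$ is
$XS_c^{-1}X^{\TT}$, and $S_c\succeq S_\mB$. There are $m/p$ such cells.
So the sum of $f_af_a^{\TT}$ over the corresponding probes is supported
on $\mJ\times\mJ$, where it is bounded by
$m^{-1}X(\mJ)S_\mB^{-1}X(\mJ)^{\TT}$. As
$m^{-1}X(\mJ)^{\TT}X(\mJ)\preceq4^dK_\mB$, the trace of its square is at
most $16^dh_\mB(X)$. The products with $G^{\TT}$ give the analogous
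bound on $\mI\times\mI$. The columns of $F$ from the added probes have
total Frobenius norm at most $1/\lambda$. Hence
$\norm F_4\le2^dh_\mB^{1/4}+1/\lambda$, and \eqref{eq:event} yields
\begin{equation}\label{eq:schatten}
  \norm H_4\le2^{d+1}\lambda\,h_\mB^{1/4}+3 .
\end{equation}

\subsection{A linear recursion for the overlaps}

For a unit vector $\theta\in\RR^k$, put $\psi(\theta)=F^{\TT}Z\theta$.
Its entries are the overlaps of the probes with one planted direction.
The subscripts ${<}a$ and ${\le}a$ mean that the other entries are set
to zero. The next lemma says that $\psi\approx H\psi$ as long as the
overlaps are small.

\begin{lemma}\label{lem:recursion}
With probability $1-o(1)$, the following holds for all unit vectors
$\theta$ and all probes $a$. If $\norm{\psi_{<a}(\theta)}\le\rho$, then
\[
  \bigl|\bigl((I-H)\psi(\theta)\bigr)_a\bigr|\le2^{d+1}R .
\]
\end{lemma}

\begin{proof}
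First fix $\theta$ and $a$, and write $z=Z\theta$ and
$\psi=\psi(\theta)$. Condition on $Z(I-\theta\theta^{\TT})$, on the
other planted blocks, and on the random choices of the algorithm. The
only unknown part of $\Theta$ is then $(\lambda/m)z(\mI)z(\mJ)^{\TT}$.
The vectors $z(c)$, $c\subset\mI\cup\mJ$, are independent, and each is
uniform on the sphere of radius $\sqrt p$ in a subspace of dimension
$p-k+1$. Consequently
\[
  \EE\,e^{y^{\TT}z}\le\exp\Bigl(\frac{p\,\norm y^2}{2(p-k+1)}\Bigr)
  \qquad(y\in\RR^n).
\]
Put $\veps=1/(16\lambda^2\rho^2)$, so that
$(1-\veps)p/(p-k+1)\le1-\veps/2$. Let $P$ be a fixed orthogonal
projector of rank at most $2R$. Averaging the last inequality over a
normal vector $y$ with covariance $(1-\veps)P$ gives
\begin{equation}\label{eq:prior}
  \EE\exp\bigl(\tfrac12(1-\veps)\norm{Pz}^2\bigr)
  \le(2/\veps)^R\le n^R .
\end{equation}

Subtract the known part from probe $b$, divide by $\sqrt p$, and place
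the result on $c_b$. This gives the observable vector
\[
  \wh e_b=e_b+\lambda\psi_b\,z(c_b)/p .
\]
Let $P$ project onto the span of $f_a$ and the $\wh e_b$ with $b<a$. It
is determined by the observations that precede probe $a$. Put
$g=\lambda\sum_{b<a}\psi_b\wh e_b$, which lies in the range of $P$.

Consider the reference experiment in which the terms containing $z$ are
omitted from all observations. There $z$ is independent of the
observations. For the observations preceding probe $a$, the likelihood
ratio $\mc L$ of the true experiment to the reference experiment
satisfies
\begin{equation}\label{eq:LR}
  \log\mc L=z^{\TT}g-\tfrac12\lambda^2\norm{\psi_{<a}}^2+\chi .
\end{equation}
Here we used $\norm{z(c)}^2=p$, and $\chi$ is the contribution of the
observations of the second kind.

Suppose that \eqref{eq:event} holds and $\norm{\psi_{<a}}\le2\rho$. Then
\begin{equation}\label{eq:g}
  \norm{g-\lambda E\psi_{<a}}\le4\lambda^2\rho^2/\sqrt p ,
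\end{equation}
and the bound on $\norm E$ gives
$\norm g^2\le\lambda^2\norm{\psi_{<a}}^2+o(1)$. Next take an earlier
observation of the second kind, with $A\in\mc C_t$. We have
$\norm{A(\mI,\mJ)}_F\le2^d\sqrt m$, and the added probes give
$\norm{\Pi_tz}\le2\lambda R\rho$. Thus $z$ shifts the mean of this
observation by at most
$\mu=2^d\lambda(2\lambda R\rho)^2/\sqrt m$. There are at most $R^2$ such
observations, so $\chi\le R\mu\norm{\xi'}+\frac12R^2\mu^2=o(1)$. We have
shown that
\begin{equation}\label{eq:small}
  \norm{\psi_{<a}}\le2\rho,\qquad
  \norm g^2\le\lambda^2\norm{\psi_{<a}}^2+1,\qquad\chi\le\tfrac12 .
\end{equation}

Let $\mc E$ be the event that probe $a$ occurs, \eqref{eq:small} holds,
and $\Delta:=\norm{Pz-g}^2>R^2$. This event depends only on $z$ and the
observations preceding probe $a$. On $\mc E$ we have
$\norm{Pz}^2\le2\Delta+16\lambda^2\rho^2$, so \eqref{eq:LR} gives
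\[
  \log\mc L\le\tfrac12\norm{Pz}^2-\tfrac12\Delta+1
  \le\tfrac12(1-\veps)\norm{Pz}^2-\tfrac14R^2+\tfrac32 .
\]
In the reference experiment $P$ and $z$ are independent. By
\eqref{eq:prior}, the true probability of $\mc E$ is at most
$n^Re^{3/2-R^2/4}$. This bound is uniform in the variables on which we
conditioned.

Take a union bound over $a\le2R$ and over an $n^{-2}$-net of the unit
sphere with at most $(3n^2)^k$ points. As $k\le R$, with probability
$1-o(1)$ none of the events $\mc E$ occurs and \eqref{eq:event} holds.
For a net point with $\norm{\psi_{<a}}\le2\rho$ we then have, by
\eqref{eq:g},
\[
  \bigl|((I-H)\psi)_a\bigr|
  =\bigl|f_a^{\TT}(Pz-g)+f_a^{\TT}(g-\lambda E\psi_{<a})\bigr|
  \le2^d(R+1).
\]
Under \eqref{eq:event}, the linear maps $\theta\mapsto\psi(\theta)$ and
$\theta\mapsto(I-H)\psi(\theta)$ have norm at most $n$. The statement
for all $\theta$ follows.
\end{proof}

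The next lemma limits the growth permitted by such a recursion. Write
$\pi_k(A)=\sigma_1(A)\cdots\sigma_k(A)$. This is the norm of the $k$-th
exterior power of $A$, so it is submultiplicative.

\begin{lemma}\label{lem:carleman}
If $H$ is strictly lower triangular, then
\[
  \pi_k\bigl((I-H)^{-1}\bigr)
  \le\exp\bigl(\tfrac32(k+\norm H_4^4)\bigr).
\]
\end{lemma}

\begin{proof}
We may assume that $H$ has order at least $k$. The singular values $s_i$
of $I-H^2$ satisfy $\prod s_i=1$ and
$\sum(s_i^2-1)=\norm{H^2}_F^2\le\norm H_4^4$. Let a prime indicate that
the $k$ smallest are omitted. Then
\[
  \pi_k\bigl((I-H^2)^{-1}\bigr)^2=\sideset{}{'}\prod s_i^2
  \le\exp\Bigl(\sideset{}{'}\sum(s_i^2-1)\Bigr)
  \le\exp\bigl(k+\norm H_4^4\bigr).
\]
Also $\pi_k(I+H)\le\prod_{i\le k}(1+\sigma_i(H))\le\exp(k+\norm H_4^4)$.
Finally, $(I-H)^{-1}=(I+H)(I-H^2)^{-1}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

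With positive probability, the algorithm succeeds while
\eqref{eq:noise}, \eqref{eq:budget}, \eqref{eq:event} and the conclusion
of Lemma~\ref{lem:recursion} all hold. Fix such an outcome.

By \eqref{eq:success}, the matrix $[\wh G(\mI,\mJ)]_k$ is within
$\lambda/2$ of $\Theta(\mI,\mJ)$. If $\wh V$ contains its $k$ right
singular vectors, it follows that
$\norm{(I-\wh V\wh V^{\TT})Z(\mJ)}\le\sqrt m/2$. The added probes
therefore give
\[
  \norm{\psi(\theta)}\ge\frac{\sqrt{3m/4}}{\lambda R}>\rho
  \qquad\text{for every unit vector }\theta .
\]

We now select $k$ directions. Start with $\mc V_1=\RR^k$. Given
$\mc V_j$, let $a_j$ be the first index $a$ at which the map
$\psi_{\le a}$ has norm greater than $\rho$ on $\mc V_j$. Let $\theta_j$
be a unit vector in $\mc V_j$ that attains this norm, and put
$\mc V_{j+1}=\mc V_j\cap\theta_j^\perp$. Then $a_1\le\dots\le a_k$.
Since $\theta_i$ is a singular vector of $\psi_{\le a_i}$ on $\mc V_i$,
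\begin{equation}\label{eq:orth}
  \psi_{\le a_i}(\theta_i)\perp\psi_{\le a_i}(\theta_j)\qquad(i<j).
\end{equation}
Define
\[
  u_j=\frac{\psi_{\le a_j}(\theta_j)}{\norm{\psi_{\le a_j}(\theta_j)}},
  \qquad\eta_j=\bigl((I-H)\psi(\theta_j)\bigr)_{\le a_j}.
\]
By the choice of $a_j$ and Lemma~\ref{lem:recursion},
$\norm{\eta_j}\le2^{d+1}R\sqrt{2R}\le R^2$. Because $H$ is lower
triangular, $(I-H)^{-1}\eta_j$ agrees with $\psi(\theta_j)$ up to index
$a_j$. By \eqref{eq:orth}, the $k\times k$ matrix with entries
$u_i^{\TT}(I-H)^{-1}\eta_j$ is therefore triangular, and its diagonal
entries exceed $\rho$. Bounding its determinant by Hadamard's inequality
gives
\[
  \rho^k\le\pi_k\bigl((I-H)^{-1}\bigr)\prod_j\norm{u_j}\norm{\eta_j}
  \le\pi_k\bigl((I-H)^{-1}\bigr)R^{2k}.
\]

Recall that $\rho/R^2=n^{1/20}$. Lemma~\ref{lem:carleman},
\eqref{eq:schatten} and \eqref{eq:budget} now yield
\[
  \frac{k\log n}{20}\le\tfrac32\bigl(k+\norm H_4^4\bigr)
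  \le C\Bigl(k+\frac{\lambda^4q}{\ell^2}\Bigr),
\]
where $C$ depends only on $d$. For large $n$ the term $Ck$ can be
absorbed on the left. Since $\lambda=40\alpha$ and $\ell$ is of order
$\log n$, the theorem follows.\qed

\subsection{Variants}

\emph{Relative tolerances.} In \cite{LLY} the tolerance of a block is
relative to its norm. The lower bound also holds in that formulation.
Fix $0<\veps\le1/23$ and take $\lambda=5+5/\veps$. Add a known rank-one
matrix of norm $\lambda$ to each block of $G$ that is not planted. Under
\eqref{eq:noise}, every block then has a rank-$k$ approximation with
relative error at most $\veps$. An output with relative error at most
$1/5$ on every block satisfies \eqref{eq:success}, because
$(\lambda+5)/5+5\le\lambda/4$. That inequality is all we used about the
output. For large $n$, producing such an output therefore takes
$\Omega(\veps^4k\log^3n)$ \mv{}s.

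\emph{Symmetric matrices.} If $G$ is symmetric, the algorithm needs only
products with $G$. The lower bound remains valid for this class. To see
this, refine the grid once, and assign row $x$ and column $x$ of our
random matrix to two different points of the box that replaces $x$.
Place the symmetric dilation on these points and zeros elsewhere. Each
block of the new matrix is either a single entry or, up to permutations,
a direct sum of $G(\mI,\mJ)$, $G(\mJ,\mI)^{\TT}$ and a zero matrix. At
most one summand is planted, so $\tau_k\le5$ still holds. A product with
the new matrix costs two \mv{}s of $G$.

\emph{HODLR matrices.} Both proofs apply to the one-dimensional
partition into sibling blocks. In the algorithm, the upper and the lower
blocks on a level form two groups, and the diagonal entries form a final
group. In the lower bound, $\mI$ and $\mJ$ are the two children of
$\mB$.

\section{Conclusions and future work}

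We have shown that $\Theta(k\log^3n)$ \mv{}s are necessary and
sufficient to construct a hierarchical matrix whose largest block error
is optimal up to a constant in the $2$-norm. Treating each level as a
separate low-rank problem would suggest $k\log^2n$. The remaining
logarithm is the cost of the errors inherited from coarser levels, and
no algorithm can avoid it.

These are worst-case results. The blocks in the lower bound have many
singular values near the tolerance, unlike the blocks of an elliptic
Green's function. Our theorems therefore neither contradict nor explain
the stability observed for Green's functions in \cite{LLY}. The lower
bound also concerns only the blockwise criterion \eqref{eq:goal}. We do
not know the optimal number of \mv{}s for the weaker global bound
\eqref{eq:global}, or the optimal dependence on $\alpha$. Finally, we
have not optimized the constants or tested the algorithm numerically.
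The amplitude update uses only residuals of samples already taken, so it
could be tried in existing peeling codes that oversample.

\begin{thebibliography}{99}

\bibitem{Amsel} N. Amsel, T. Chen, F. Duman Keles, D. Halikias,
C. Musco, C. Musco, D. Persson, Quasi-optimal hierarchically
semi-separable matrix approximation, preprint (2025).

\bibitem{BAC} H. Bhatt, A. Alexanderian, C. Chen, Adaptive matrix-free
HODLR approximation with global error control, arXiv:2611.40382 (2026).

\bibitem{BHT} N. Boull\'e, D. Halikias, A. Townsend, Elliptic PDE
learning is provably data-efficient, Proc. Natl. Acad. Sci. USA 120
(2023); arXiv:2302.12888.

\bibitem{Carleman} T. Carleman, Zur Theorie der linearen
Integralgleichungen, Math. Z. 9 (1921) 196--217.

\bibitem{Chen} T. Chen, F. Duman Keles, D. Halikias, C. Musco, C. Musco,
D. Persson, Near-optimal hierarchical matrix approximation from
matrix-vector products, in: Proc. ACM-SIAM Symposium on Discrete
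Algorithms, 2025.

\bibitem{DS} K. R. Davidson, S. J. Szarek, Local operator theory, random
matrices and Banach spaces, in: Handbook of the Geometry of Banach
Spaces, Vol.~I, North-Holland, 2001, pp. 317--366.

\bibitem{FM} G. J. Foschini, Z. Miljanic, A simple distributed
autonomous power control algorithm and its convergence, IEEE Trans. Veh.
Technol. 42 (1993) 641--646.

\bibitem{FOR} Y. V. Fyodorov, A. Ossipov, A. Rodriguez, The Anderson
localization transition and eigenfunction multifractality in an ensemble
of ultrametric random matrices, J. Stat. Mech. (2009) L12001.

\bibitem{Hackbusch} W. Hackbusch, A sparse matrix arithmetic based on
$\mc{H}$-matrices. Part I: Introduction to $\mc{H}$-matrices, Computing
62 (1999) 89--108.

\bibitem{HMT} N. Halko, P. G. Martinsson, J. A. Tropp, Finding structure
with randomness: Probabilistic algorithms for constructing approximate
matrix decompositions, SIAM Rev. 53 (2011) 217--288.

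\bibitem{HP} M. Hardt, E. Price, The noisy power method: A meta
algorithm with applications, in: Advances in Neural Information
Processing Systems 27, 2014.

\bibitem{LM} J. Levitt, P. G. Martinsson, Randomized compression of
rank-structured matrices accelerated with graph coloring,
arXiv:2205.03406 (2022).

\bibitem{LLY} L. Lin, J. Lu, L. Ying, Fast construction of hierarchical
matrix representation from matrix-vector multiplication, J. Comput.
Phys. 230 (2011) 4071--4087.

\bibitem{Martinsson} P. G. Martinsson, Compressing rank-structured
matrices via randomized sampling, SIAM J. Sci. Comput. 38 (2016)
A1959--A1986.

\bibitem{SO} F. Sch\"afer, H. Owhadi, Sparse recovery of elliptic
solvers from matrix-vector products, SIAM J. Sci. Comput. 46 (2024);
arXiv:2110.05351.

\bibitem{SER} M. Simchowitz, A. El Alaoui, B. Recht, Tight query
complexity lower bounds for PCA via finite sample deformed Wigner law,
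in: Proc. ACM Symposium on Theory of Computing, 2018.

\bibitem{Yesypenko} A. Yesypenko, Quasi-optimal randomized recovery of
$\mc{H}^2$ matrices, arXiv:2610.04574 (2026).

\end{thebibliography}

\end{document}
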